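# Projected push-sum for weakly convex optimization with multiple local constraints: convergence under a Kurdyka–Łojasiewicz condition and the critical step-size exponent

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the projected push-sum algorithm for $N$ agents with nonidentical compact convex constraint sets that have a common point. Xu et al. (2023) proved its convergence for differentiable convex objectives, a fixed digraph, and linearly regular sets. We allow nonsmooth weakly convex objectives, uniformly strongly connected time-varying digraphs, and sets without any constraint qualification. If the objective has the Kurdyka–Łojasiewicz property on the feasible set, all agents converge to one stationary point, provided that the step sizes are nonincreasing, nonsummable, and satisfy an explicit summability condition determined by the sets. Under a Hölder error bound of order $\tau$, steps of order $t^{-\gamma}$ with $0<\gamma\le1$ guarantee convergence on this problem class if and only if $\gamma>(4-2\tau)/(4-\tau)$. For linearly regular sets the critical exponent is $2/3$, even on a fixed digraph, so square summability is no longer sufficient.

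**Key words:** Distributed optimization; Nonidentical constraints; Push-sum; Weak convexity; Kurdyka–Łojasiewicz inequality

## 1 Introduction

In power grids and communication networks, agents often have to agree on a decision while each knows only its own cost and operating limits. Nedić et al. (2010) treated such problems by combining averaging, subgradient steps, and local projections on balanced graphs. For unbalanced graphs, Nedić and Olshevsky (2015) used push-sum in the unconstrained case, and Zimmermann et al. (2020) added projection onto a common set. Nonidentical sets were handled by Mai and Abed (2019), Yu et al. (2021), and Xu et al. (2023).

The last paper is our starting point. It shows that projected push-sum with decaying, square-summable but nonsummable steps reaches a common optimal solution on a fixed strongly connected digraph. Its proof uses convexity of every local objective and linear regularity of the sets. Regularity is presented there as a consequence of compactness, but it is an additional hypothesis (Remark 1).

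Nonconvex objectives have been studied without constraints (Tatarenko and Touri, 2017), with a common constraint set (Bianchi and Jakubowicz, 2013; Scutari and Sun, 2019; Chen et al., 2022), and with local regularizers on undirected graphs (Zeng and Yin, 2018). Lai and Song (2025) and Chzhen and Schechtman (2026) proved convergence of bounded centralized subgradient sequences for locally Lipschitz semialgebraic functions with steps of order $1/t$. These results do not cover projections onto different sets over a digraph. The difficulty is that the normal cone of the intersection can be larger than the sum of the local normal cones, so Lagrange multipliers need not exist.

We keep the update rule of Xu et al. and prove the following for weakly convex objectives, compact convex sets with nonempty intersection, and uniformly strongly connected time-varying digraphs. The steps $\alpha(t)$ always vanish and are nonsummable. The sets enter through a function $\omega$ that tends to zero at zero, and $\omega(a)=O(a)$ under linear regularity.

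1. If $\sum_t\alpha(t)\omega(\alpha(t))<\infty$, or if the set of stationary values has empty interior, the agents reach consensus and approach the stationary set.
2. If the Kurdyka–Łojasiewicz (KL) property holds on the feasible set, the steps are nonincreasing, and $\sum_t\alpha(t)\sqrt{\omega(\alpha(t))}<\infty$, all agents converge to one stationary point. In particular, steps of order $1/t$ work for every semialgebraic problem in this class.
3. For each order of Hölder error bound, the step-size exponent obtained from item 2 is the best possible.

Theorem 1 contains the theorem of Xu et al. as a special case. To our knowledge, items 2 and 3 are new even for linearly regular sets.

Several ingredients come from earlier work. The weighted distance is that of Zimmermann et al. (2020) and Xu et al. (2023). The Moreau envelope was used as a potential by Davis and Drusvyatskiy (2019), and in networks by Chen et al. (2022). The argument with stationary values follows Benaïm et al. (2005). Time windows and error tails in KL arguments appear in Tadić (2015) and Li et al. (2023). The exponent $2/3$ also occurs in sufficient conditions for stochastic gradient descent (Dereich and Kassing, 2021), where it is caused by noise. Our algorithm is deterministic.

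## 2 Preliminaries

Norms are Euclidean. The projection onto a closed convex set $Y$ is $P_Y$, and its normal cone is $N_Y$. The letters $c,C$ denote positive constants that may change between occurrences and do not depend on iteration indices or test points. We write $a\asymp b$ if $cb\le a\le Cb$.

A function $f$ is *$\varrho$-weakly convex* on an open convex set if $f+\frac\varrho2\|\cdot\|^2$ is convex there. Its subdifferential is $\partial f(z)=\partial(f+\frac\varrho2\|\cdot\|^2)(z)-\varrho z$. On a compact convex subset $Y$, define
$$\sigma(z)=\operatorname{dist}\big(0,\partial f(z)+N_Y(z)\big).$$
The function $\sigma$ is lower semicontinuous, and its zeros are the *stationary points*. The subgradient inequality gives
$$f(z)-f(z')\le\sigma(z)\|z-z'\|+\tfrac\varrho2\|z-z'\|^2,\qquad z,z'\in Y.\tag{1}$$

Let $\mathcal M$ be the class of nondecreasing functions $\mu:(0,\infty)\to(0,\infty)$ with $\int_0^1dr/\mu(r)<\infty$. It is closed under finite minima and under positive rescaling of arguments and values. We say that $f$ has the *KL property on $Y$* if, for each stationary point $\bar z$, there is $\mu\in\mathcal M$ such that
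$$\sigma(z)\ge\mu\big(f(z)-f(\bar z)\big)\tag{2}$$
for all $z\in Y$ near $\bar z$ with $f(z)>f(\bar z)$. The usual formulation with a concave desingularizing function $\varphi$ gives (2) with $\mu=1/\varphi'$ near zero.

We use three known facts.

**Lemma 1** If $\{a_k\}$ is bounded below and $a_{k+1}\le a_k+b_k$, where $b_k\ge0$ and $\sum_kb_k<\infty$, then $\{a_k\}$ converges.

**Lemma 2** For a nonempty closed convex set $Y$, $u\in\mathbb R^n$, and $z\in Y$,
$$\langle P_Y(u)-u,P_Y(u)-z\rangle\le0,\qquad\|P_Y(u)-z\|\le\|u-z\|.$$

**Lemma 3** (1) (Bolte et al., 2007; Attouch et al., 2010) If $Y$ and the restriction $f|_Y$ are semialgebraic, or definable in one o-minimal structure, then $f$ has the KL property on $Y$.

(2) (Bochnak et al., 1998, Section 2.6) Let $g,h$ be continuous semialgebraic functions on a compact semialgebraic set, with $h^{-1}(0)\subseteq g^{-1}(0)$. Then $|g|\le R|h|^\tau$ for some $R>0$ and $\tau\in(0,1]$.

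## 3 Main results

### 3.1 Problem formulation

The agents are to solve
$$\min_y\ f(y)=\sum_{i=1}^Nf_i(y)\quad\text{s.t.}\quad y\in Y=\bigcap_{i=1}^NY_i,\tag{3}$$
where the sets $Y_i\subset\mathbb R^n$ are compact and convex and $Y\ne\varnothing$. Let $\Omega$ be the convex hull of $\bigcup_iY_i$, and let $S$ be the set of stationary points of $f$ on $Y$. Communication at time $t$ is described by a column-stochastic matrix $B(t)$, whose digraph has an edge $j\to i$ when $B_{ij}(t)>0$.

**Assumption 1** For some $\rho\ge0$, every $f_i$ is $\rho$-weakly convex on an open convex set $O\supset\Omega$.

This covers finite convex functions, functions with locally Lipschitz gradients, and their sums. It implies that the $f_i$ are Lipschitz and have bounded subgradients on $\Omega$, and that (1) holds with $\varrho=N\rho$.

**Assumption 2** The diagonal entries of $B(t)$ are positive, and all positive entries are at least some $\eta>0$. For some integer $T\ge1$ and every $k\ge0$, the union of the digraphs at times $kT,\dots,kT+T-1$ is strongly connected.

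**Assumption 3** The function $f$ has the KL property on $Y$.

**Remark 1** The sets satisfy a *Hölder error bound of order* $\tau\in(0,1]$ if, for some $R>0$,
$$\operatorname{dist}(y,Y)\le R\max_i\operatorname{dist}(y,Y_i)^\tau,\qquad y\in\Omega.\tag{4}$$
The case $\tau=1$ is linear regularity. Xu et al. state it on $\bigcup_iY_i$, which is equivalent up to the value of $R$, as one sees by projecting $y$ onto $Y_1$. Two externally tangent disks show that compactness does not imply it.

We do not assume (4) in general. For arbitrary sets as above, define
$$\omega(a)=a+\max_{y\in\Omega}\Big\{\operatorname{dist}(y,Y)-\frac1a\max_i\operatorname{dist}(y,Y_i)^2\Big\},\qquad a>0.\tag{5}$$

### 3.2 Distributed algorithm

Starting from $x_i(0)=1$ and any $y_i(0)\in O$, agent $i$ picks $g_i(t)\in\partial f_i(y_i(t))$ and computes
$$x_i(t+1)=\sum_jB_{ij}(t)x_j(t),\tag{6a}$$
$$v_i(t+1)=\frac1{x_i(t+1)}\sum_jB_{ij}(t)x_j(t)y_j(t),\tag{6b}$$
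$$y_i(t+1)=P_{Y_i}\Big(v_i(t+1)-\frac{\alpha(t)}{x_i(t+1)}g_i(t)\Big).\tag{6c}$$
Throughout, $\alpha(t)>0$, $\alpha(t)\to0$, and $\sum_t\alpha(t)=\infty$. For a constant matrix and differentiable objectives, (6) is the algorithm of Xu et al. (2023).

**Remark 2** Column stochasticity gives $\sum_ix_i(t)=N$. Any $NT$ consecutive times contain $N-1$ of the intervals in Assumption 2. The product of the corresponding matrices is therefore positive, with entries at least $\eta^{NT}$. Together with $x_i(t)\ge\eta^t$, this shows that $x_i(t)\ge a_0:=\eta^{NT}$ for all $i,t$.

### 3.3 Convergence analysis

Lemma 4 describes $\omega$, and Lemma 5 estimates the effect of $T$ iterations. Lemma 6 gives an approximately decreasing potential. Lemma 7 bounds how far the agents travel from a nearly stationary state. These estimates are combined in Theorem 1.

**Lemma 4** The function $\omega$ is nondecreasing, $\omega(a)\ge a$, and $\omega(a)\to0$ as $a\to0$. Moreover, $\omega(Ka)\le K\omega(a)$ for $K\ge1$. Under (4), $\omega(a)=O(a^{\tau/(2-\tau)})$ as $a\to0$.

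**Proof** Monotonicity is clear, and the maximum in (5) is nonnegative because $Y\neq\varnothing$. A maximizer thus satisfies $\max_i\operatorname{dist}(y,Y_i)^2\le a\operatorname{diam}\Omega$. As $a\to0$, all cluster points of maximizers lie in $Y$, so $\omega(a)\to0$.

For $y\in\Omega$, put $y'=P_Y(y)+(y-P_Y(y))/K\in\Omega$. Then $\operatorname{dist}(y',Y)=\operatorname{dist}(y,Y)/K$, and convexity gives $\operatorname{dist}(y',Y_i)\le\operatorname{dist}(y,Y_i)/K$. Substitution in (5) yields $\omega(Ka)\le K\omega(a)$.

Finally, $R\delta^\tau-\delta^2/a$ is positive only if $\delta<(Ra)^{1/(2-\tau)}$, which gives the last claim. ∎

For $k\ge1$, define
$$\beta_k=\sum_{t=kT}^{kT+T-1}\alpha(t),\qquad\omega_k=\omega(\beta_k),\qquad\bar y_k=\frac1N\sum_ix_i(kT)y_i(kT),$$
$$\bar s_k=P_Y(\bar y_k),\qquad d_k=\|\bar y_k-\bar s_k\|,$$
$$\delta_k=\operatorname{diam}\{y_i(t):1\le i\le N,\ kT\le t\le kT+T\},$$
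$$V_k(z)=\sum_ix_i(kT)\|y_i(kT)-z\|^2.$$
Then $V_k(z)=N\|z-\bar y_k\|^2+V_k(\bar y_k)$ and $V_k(\bar y_k)\le N\delta_k^2$.

Since $\operatorname{dist}(\bar y_k,Y_i)\le\delta_k$, definition (5) gives $d_k\le\omega(a)+\delta_k^2/a$ for every $a>0$. The same bound holds for $\delta_k$, because $\delta_k\le a+\delta_k^2/a$. Taking $a=K\beta_k$, we get
$$\beta_k(\delta_k+d_k)\le2K\beta_k\omega_k+\frac2K\delta_k^2,\qquad K\ge1.\tag{7}$$
This inequality takes the place of linear regularity.

**Lemma 5** Under Assumptions 1 and 2, for all $k\ge1$ and $z\in Y$,
$$\begin{aligned}V_{k+1}(z)\le{}&V_k(z)+2\beta_k\big(f(z)-f(\bar s_k)\big)+N\rho\beta_k\|z-\bar s_k\|^2\\&-c\delta_k^2+C\beta_k(\delta_k+d_k).\end{aligned}\tag{8}$$

**Proof** Fix $kT\le t<kT+T$ and put $W_{ij}=B_{ij}(t)x_j(t)$. The row sums of $W$ are $x_i(t+1)$, and its column sums are $x_j(t)$. Lemma 2 applied to (6c) gives
$$\sum_jW_{ij}\langle y_i(t+1)-y_j(t),y_i(t+1)-z\rangle\le\alpha(t)\langle g_i(t),z-y_i(t+1)\rangle.$$
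Summing over $i$ and expanding the inner products, we obtain
$$\begin{aligned}&\sum_ix_i(t+1)\|y_i(t+1)-z\|^2-\sum_ix_i(t)\|y_i(t)-z\|^2+D(t)\\&\qquad\le2\alpha(t)\sum_i\langle g_i(t),z-y_i(t+1)\rangle,\end{aligned}\tag{9}$$
where $D(t)=\sum_{i,j}W_{ij}\|y_i(t+1)-y_j(t)\|^2$. By weak convexity and $\|y_i(t)-\bar s_k\|\le\delta_k+d_k$,
$$\begin{aligned}\langle g_i(t),z-y_i(t+1)\rangle&\le f_i(z)-f_i(y_i(t))+\tfrac\rho2\|z-y_i(t)\|^2+C\delta_k\\&\le f_i(z)-f_i(\bar s_k)+\tfrac\rho2\|z-\bar s_k\|^2+C(\delta_k+d_k).\end{aligned}$$

Consider the undirected graph on the pairs $(i,t)$ with $kT\le t\le kT+T$, in which $(j,t)$ is joined to $(i,t+1)$ whenever $B_{ij}(t)>0$. It is connected by Assumption 2, and each edge has weight $W_{ij}\ge\eta a_0$. The Cauchy–Schwarz inequality along a simple path gives
$$\sum_{t=kT}^{kT+T-1}D(t)\ge\frac{\eta a_0}{N(T+1)}\delta_k^2.$$
Summing (9) over $t$ proves (8). ∎

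Let $L=\rho+1$ and define
$$\Phi_k=\min_{z\in Y}\{f(z)+LV_k(z)\}.$$
Let $p_k$ be the minimizer and $e_k=\sqrt{V_k(p_k)}$. The optimality condition gives $\sigma(p_k)\le2LN\|p_k-\bar y_k\|$. Hence
$$\Phi_k=f(p_k)+Le_k^2,\qquad\sigma(p_k)\le2L\sqrt N\,e_k.\tag{10}$$
Thus a small $e_k$ means that all agents are close to one feasible, nearly stationary point.

**Lemma 6** Under Assumptions 1 and 2, there are $c_1,C_1>0$ such that
$$\Phi_{k+1}\le\Phi_k-c_1\beta_ke_k^2+C_1\beta_k\omega_k,\qquad k\ge1.\tag{11}$$

**Proof** Comparing $p_k$ with $\bar s_k$ in the definition of $\Phi_k$ gives
$$f(p_k)-f(\bar s_k)\le LN\big(d_k^2-\|p_k-\bar y_k\|^2\big).$$
Also, $\|p_k-\bar s_k\|\le\|p_k-\bar y_k\|$ by Lemma 2, and $d_k^2\le Cd_k$. Since $\Phi_{k+1}\le f(p_k)+LV_{k+1}(p_k)$, inequality (8) with $z=p_k$ yields
$$\Phi_{k+1}\le\Phi_k-2LN\beta_k\|p_k-\bar y_k\|^2-c\delta_k^2+C\beta_k(\delta_k+d_k).$$
Apply (7) with $K$ so large that half of the term $-c\delta_k^2$ remains. The claim follows because $e_k^2\le N\|p_k-\bar y_k\|^2+N\delta_k^2$ and $\{\beta_k\}$ is bounded. ∎

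**Lemma 7** Under Assumptions 1 and 2, if $1\le k\le m$ and $\sum_{j=k}^m\beta_j\le4$, then
$$V_m(p_k)+\delta_m^2+e_m^2\le C\Big(e_k^2+\max_{k\le j\le m}\omega_j\Big).\tag{12}$$

**Proof** Use (8) at index $j$ with $z=p_k$. Bound $f(p_k)-f(\bar s_j)$ by (1) and (10), and note that $\|p_k-\bar s_j\|^2\le V_j(p_k)$. Together with (7), this gives
$$V_{j+1}(p_k)+c\delta_j^2\le(1+C\beta_j)V_j(p_k)+C\beta_j(e_k^2+\omega_j).$$
We have $V_k(p_k)=e_k^2$ and $\prod_{j=k}^m(1+C\beta_j)\le\exp(4C)$. Iteration therefore bounds $V_m(p_k)$ and $\delta_m^2$ as required.

To bound $e_m$, write $V=V_m(p_k)$. Then $\sqrt N\|p_m-p_k\|\le e_m+\sqrt V$. By minimality of $p_m$, (1), and (10),
$$Le_m^2\le LV+f(p_k)-f(p_m)\le LV+2Le_k(e_m+\sqrt V)+\rho(e_m^2+V).$$
Since $L-\rho=1$, it follows that $e_m^2\le C(V+e_k^2)$. ∎

**Theorem 1** Let Assumptions 1 and 2 hold, and let $y_i(t)$ be generated by (6).

(1) Suppose that $\sum_t\alpha(t)\omega(\alpha(t))<\infty$, or that $f(S)$ has empty interior. Then, for all $i,j$, we have $\|y_i(t)-y_j(t)\|\to0$ and $\operatorname{dist}(y_i(t),S)\to0$, and $f(y_i(t))$ converges. If the sum is finite and $\rho=0$, all agents converge to one optimal solution of (3).

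(2) Suppose that Assumption 3 holds, $\alpha(t)$ is nonincreasing, and
$$\sum_t\alpha(t)\sqrt{\omega(\alpha(t))}<\infty.\tag{13}$$
Then there is $y^*\in S$ such that $y_i(t)\to y^*$ for all $i$.

**Proof** The number $\beta_k$ is at most $T$ times the largest of its summands. By Lemma 4, the two summability conditions therefore imply $\sum_k\beta_k\omega_k<\infty$ and $\sum_k\beta_k\sqrt{\omega_k}<\infty$, respectively. Since $\beta_k\to0$ and $\sum_k\beta_k=\infty$, all sufficiently large indices can be partitioned into consecutive intervals $J_1,J_2,\dots$ with $1\le\sum_{k\in J_l}\beta_k\le2$.

*Part (1).* We first show that the bounded sequence $\Phi_k$ converges. In the summable case, this follows from (11) and Lemma 1.

In the other case, suppose that it does not converge, and choose $\lambda\notin f(S)$ strictly between its lower and upper limits. By (10), compactness, and lower semicontinuity of $\sigma$, there is $b>0$ such that $|\Phi_k-\lambda|\le b$ implies $e_k\ge b$. For large $k$, (11) shows that $\Phi_k$ decreases when it lies in this band, and otherwise increases by less than $b$. Hence $\Phi_k<\lambda$ implies $\Phi_{k+1}<\lambda$ for large $k$, a contradiction.

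Let $\Phi_\infty$ be the limit. Summing (11) over $J_l$ and using $\omega_k\to0$, we get $\min_{k\in J_l}e_k\to0$. Lemma 7, applied between minimizing indices of successive intervals, then gives $e_k\to0$ and $\delta_k\to0$. For $kT\le t\le kT+T$,
$$\|y_i(t)-p_k\|\le\delta_k+e_k/\sqrt{a_0}\to0.$$
By (10), $\sigma(p_k)\to0$ and $f(p_k)\to\Phi_\infty$. This proves the first assertion.

If $\rho=0$, a cluster point $z$ of $\{p_k\}$ is optimal. Then (7) and (8) give $V_{k+1}(z)\le V_k(z)+C\beta_k\omega_k$. In the summable case $V_k(z)$ converges by Lemma 1, and its limit is zero because $z$ is a cluster point.

*Part (2).* Part (1) applies. The cluster set of $\{p_k\}$ is a compact subset of $S$ on which $f=\Phi_\infty$. Covering it by finitely many neighborhoods on which (2) holds, and using (10), we find $\mu_1\in\mathcal M$ such that
$$e_k\ge\mu_1\big(f(p_k)-\Phi_\infty\big)\tag{14}$$
for all large $k$ with $f(p_k)>\Phi_\infty$.

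Let $\varepsilon_k\ge\sqrt{\omega_k}$ be a nonincreasing sequence with $\sum_k\beta_k\varepsilon_k<\infty$, for example $\varepsilon_k=\sqrt{\omega_k}$. Put
$$r_k=2C_1\sum_{j\ge k}\beta_j\varepsilon_j^2,\qquad E_k=\Phi_k-\Phi_\infty+r_k.$$
Then $E_k\to0$, and (11) gives
$$E_k-E_{k+1}\ge c\beta_k(e_k+\varepsilon_k)^2>0.\tag{15}$$
In particular, $E_k>0$.

The tail $r_k$ satisfies an inequality of KL type of its own. Define $\mu_2(r)=\varepsilon_k$ for $r\in(r_{k+1},r_k]$, and $\mu_2(r)=\varepsilon_1$ for $r>r_1$. This function is nondecreasing, and
$$\int_0^{r_1}\frac{dr}{\mu_2(r)}=2C_1\sum_{k\ge1}\beta_k\varepsilon_k<\infty.$$
Thus $\mu_2\in\mathcal M$ and $\varepsilon_k=\mu_2(r_k)$.

One of the three terms in $E_k=(f(p_k)-\Phi_\infty)+Le_k^2+r_k$ is at least $E_k/3$. By (14), for large $k$,
$$e_k+\varepsilon_k\ge\mu(E_k),\qquad\mu(r):=\min\Big\{\mu_1(r/3),\sqrt{r/(3L)},\mu_2(r/3)\Big\},\tag{16}$$
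and $\mu\in\mathcal M$. Combining (15) and (16), we obtain
$$c\beta_k(e_k+\varepsilon_k)\le\frac{E_k-E_{k+1}}{\mu(E_k)}\le\int_{E_{k+1}}^{E_k}\frac{dr}{\mu(r)}.\tag{17}$$

Let $k_l$ minimize $e_k+\varepsilon_k$ over $J_l$, and let $m_l$ be the minimum value. Since $m_l\le\sum_{k\in J_l}\beta_k(e_k+\varepsilon_k)$, inequality (17) gives $\sum_lm_l<\infty$. By Lemma 7 and monotonicity of $\varepsilon_k$,
$$\|p_{k_{l+1}}-p_{k_l}\|\le Cm_l,\qquad\|y_i(t)-p_{k_l}\|\le Cm_l\quad(k_lT\le t\le k_{l+1}T).$$
Hence $p_{k_l}$ converges to some $y^*\in S$. For large $l$ and the same range of $t$,
$$\|y_i(t)-y^*\|\le C\sum_{l'\ge l}m_{l'}\le C\int_0^{E_{\min J_l}}\frac{dr}{\mu(r)}\to0.\tag{18}$$
∎

**Corollary 1** Let Assumptions 1–3 and (4) hold, let $\alpha(t)=a(t+t_0)^{-\gamma}$ with $a,t_0>0$, and put
$$\gamma_\tau=\frac{4-2\tau}{4-\tau}.$$
If $\gamma_\tau<\gamma\le1$, all agents converge to one point $y^*\in S$. If in addition $\gamma<1$ and (2) holds at $y^*$ with $\mu(r)=cr^\theta$, $\theta\in(1/2,1)$, then
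$$\|y_i(t)-y^*\|=O(t^{-\nu_*}),\qquad\nu_*=\min\Big\{\frac\gamma{\gamma_\tau}-1,\ \frac{(1-\gamma)(1-\theta)}{2\theta-1}\Big\}.$$

**Proof** By Lemma 4, $\alpha\sqrt{\omega(\alpha)}=O(\alpha^{1/\gamma_\tau})$, so (13) holds.

For the rate, put $\nu=\gamma/\gamma_\tau-1$ and take $\varepsilon_k=Ck^{-(\nu+1-\gamma)}$ in the preceding proof. Then $r_k\asymp k^{-(2\nu+1-\gamma)}$. The function in (16) therefore satisfies $\mu(r)\ge cr^\vartheta$ near zero, where
$$\vartheta=\max\Big\{\theta,\frac{\nu+1-\gamma}{2\nu+1-\gamma}\Big\}\in(1/2,1).$$
By (15) and (16), $E_{k+1}^{1-2\vartheta}-E_k^{1-2\vartheta}\ge c\beta_k$ for large $k$. Thus $E_k=O(k^{-(1-\gamma)/(2\vartheta-1)})$. Since $\gamma<1$, we have $\min J_l\asymp t$ in (18). The resulting exponent is $(1-\gamma)(1-\vartheta)/(2\vartheta-1)=\nu_*$. ∎

**Remark 3** Under linear regularity, the sums in Theorem 1 are comparable to $\sum_t\alpha(t)^2$ and $\sum_t\alpha(t)^{3/2}$. Part (1) with $\rho=0$ and a fixed digraph with self-loops then gives the theorem of Xu et al. (2023).

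If the $Y_i$ and $f|_Y$ are semialgebraic, Lemma 3 supplies Assumption 3 and (4). Under Assumptions 1 and 2, the choice $\alpha(t)=a/(t+1)$ then gives convergence without knowledge of $\tau$.

Steps satisfying (13) exist for all sets allowed in (3). Choose increasing integers $n_j$ with $\omega(1/n_j)\le4^{-j}$, and use the step $1/n_j$ exactly $n_j$ times.

## 4 Examples showing sharpness

We now show that the exponent $\gamma_\tau$ cannot be lowered. The objectives below vanish on a feasible segment. At distance $h$ from it, they have ripples of wavelength and slope roughly $\sqrt h$, which the network turns into a drift along the segment.

Put $h_j=100^{-j}$ and $\ell_j=\sqrt{h_j}/j$. Fix a smooth convex function $\xi$ that vanishes on $(-\infty,1/8]$, such that $\xi''$ is supported in $[1/8,8]$ and $\xi''\ge1$ on $[1/4,4]$. Let $\Theta(a,\phi)$ be smooth, $2\pi$-periodic in $\phi$, and zero for $a\notin[1/4,4]$. For $A\ge\sup\|\nabla^2\Theta\|$, define
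$$\psi_\Theta(u,w)=-u+\sum_{j\ge1}\ell_j^2\Big[\Theta\Big(\frac u{h_j},\frac{(-1)^jw}{\ell_j}\Big)+A\,\xi\Big(\frac u{h_j}\Big)\Big].$$

**Lemma 8** The function $\psi_\Theta$ is continuously differentiable and $A$-weakly convex on $\mathbb R^2$. Moreover, $\psi_\Theta(0,w)=0$, and $\partial_u\psi_\Theta\to-1$ as $u\to0$, uniformly in $w$.

**Proof** The $j$th summand vanishes for $u\le h_j/8$, and its partial derivatives are uniformly $O(j^{-2})$ and $O(\ell_j)$. This proves everything except weak convexity.

Outside the strip $h_j/4\le u\le4h_j$, the Hessian of the $j$th summand is positive semidefinite. Inside the strip, adding $\operatorname{diag}(0,A)$ to it gives
$$\Lambda\big(\nabla^2\Theta+A\operatorname{diag}(\xi'',1)\big)\Lambda\succeq0,\qquad\Lambda=\operatorname{diag}\big(\ell_j/h_j,(-1)^j\big).$$
The strips are disjoint. Hence every partial sum plus $Aw^2/2$ is convex, and so is the limit. ∎

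**Theorem 2** (1) Let $0<\tau\le1$ and $0<\gamma\le\gamma_\tau$. There are a problem and a matrix sequence satisfying Assumptions 1–3 and (4), together with initial values and $t_0>0$, for which the agents have no common limit under $\alpha(t)=(t+t_0)^{-\gamma}$.

(2) There are a problem and a fixed matrix satisfying Assumptions 1–3, with linearly regular sets, continuously differentiable $f_i$, and convex $f$, that have the following property. For all initial values and all steps $\alpha(t)=a(t+t_0)^{-\gamma}$ with $a,t_0>0$ and $0<\gamma<2/3$, the agents have no common limit.

**Proof** In both examples $f=0$ on $Y$, so Assumption 3 holds trivially. The symbol $o(1)$ refers to $j\to\infty$.

*Part (1): the problem.* Let $N=n=3$, write $y=(u,v,w)$, and set
$$Y_3=[-1,1]^3,\quad Y_1=\{y\in Y_3:v\ge|u|^{1/\tau}\},\quad Y_2=\{y\in Y_3:-v\ge|u|^{1/\tau}\}.$$
Then $Y=\{(0,0)\}\times[-1,1]$. On $Y_3$ we have $|u|^{1/\tau}+|v|\le C\max_i\operatorname{dist}(y,Y_i)$, which gives (4). Take $f_1=f_2=0$ and $f_3=3\psi(u,w)$, where $\psi=\psi_\Theta$ and $\Theta(a,\phi)=\cos(\phi+2\pi a)$ for $a\in[1/2,3]$.

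Let every column of $B(t)$ equal $(q/2,q/2,1-q)^{\mathrm T}$, where $q=q(t)\in[q_0,1/2]$ will be chosen below. All $v_i(t+1)$ then equal the weighted mean $\bar y(t)=\frac13\sum_ix_i(t)y_i(t)$.

Put $m=2/\tau-1\ge1$. For $u\in[0,1]$, the projections of $(u,0,w)\in Y_3$ onto $Y_1$ and $Y_2$ are $(\tilde u,\pm\tilde u^{1/\tau},w)$, where $\tilde u+\tilde u^m/\tau=u$. Hence $H(u):=u-\tilde u$ satisfies $H_0u^m\le H(u)\le H_1u^m$ with positive constants $H_0,H_1$. As long as the projection onto $Y_3$ is inactive, a mean of the form $(u(t),0,w(t))$ keeps this form and obeys
$$\begin{aligned}u(t+1)&=u(t)-q(t)H(u(t))-\alpha(t)\,\partial_u\psi(y_3(t)),\\w(t+1)&=w(t)-\alpha(t)\,\partial_w\psi(y_3(t)),\end{aligned}\tag{19}$$
while $y_3(t+1)=\bar y(t)-\alpha(t)\nabla\psi(y_3(t))/(1-q(t))$.

*Control of $u$.* Set
$$\kappa=100^{-m}\min\{H_0/4,10^{-3}\},\qquad q_0=\min\{1/2,\ \kappa/(4H_1200^m)\},$$
$$I_j=\{t:\kappa h_j^m\le\alpha(t)<\kappa h_{j-1}^m\}.$$
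Take $t_0$ large, so that only large $j$ occur. Start all agents at $(h_j,0,0)$, where $0\in I_j$. We maintain inductively, for $t\in I_j$, that $u(t)\in[h_j,200h_j]$ and that the $u$-coordinate of $y_3(t)$ is within $4\alpha(t)\le h_j/250$ of $u(t)$.

These bounds imply $-\partial_u\psi(y_3(t))\in[1/2,3/2]$, $H(u(t))/2\ge2\alpha(t)$, and $q_0H(u(t))\le\alpha(t)/4$. By (19), the choice of $q(t)$ can give $u(t+1)-u(t)$ any value in $[-\alpha(t)/4,\alpha(t)/4]$. Any such choice preserves the bound on $y_3$, since $(3+1/4)\alpha(t)\le4\alpha(t+1)$. Also $\partial_w\psi(y_3(t))=O(\ell_j)$, so the $w$-coordinate of $y_3(t)$ is $w(t)+o(\ell_j)$.

*The drift.* Divide $I_j$ into cycles, each ending when its steps first sum to at least $1/2$. The last cycle may be incomplete. Write $\phi(t)=(-1)^jw(t)/\ell_j$. At the start of a cycle, select a sign and choose $a^\circ\in[1,2]$ with $\phi+2\pi a^\circ\equiv\pm\pi/2\pmod{2\pi}$. Move $u$ toward $a^\circ h_j$ by $\alpha(t)/4$ per iteration, without overshooting, and then hold it there.

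The steps used to reach the target sum to $O(h_j)$, so $\phi$ changes by $o(1)$ meanwhile. Afterward, (19) gives
$$\phi(t+1)-\phi(t)=\alpha(t)\sin\big(\phi(t)+2\pi a^\circ+\epsilon(t)\big),\qquad|\epsilon(t)|\le2\pi/250+o(1).$$
During a cycle $\phi$ changes by at most $1/2+o(1)$, so the argument of the sine stays within $\pi/3$ of $\pm\pi/2$. Each complete cycle therefore moves $w$ by at least $\ell_j/5$ in a direction of our choice. An incomplete cycle moves it the other way by at most $O(h_j\ell_j)$, which is summable in $j$.

The condition $\gamma\le\gamma_\tau$ is equivalent to $m(1-\gamma)/\gamma\ge1/2$. Hence every $I_j$ after the first satisfies
$$\sum_{t\in I_j}\alpha(t)\asymp h_j^{-m(1-\gamma)/\gamma}\ge h_j^{-1/2}.$$
In particular, each $I_j$ ends with $u\in[h_j,2h_j]\subset[h_{j+1},200h_{j+1}]$, which closes the induction. The complete cycles of $I_j$ provide a total displacement of at least $c\ell_jh_j^{-1/2}=c/j$.

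Since $\sum_j1/j=\infty$, we can drive $w$ above $1/2$, then below $-1/2$, and repeat forever. Each cycle moves $w$ by $O(\ell_j)$, so the projection onto $Y_3$ remains inactive. Thus $\bar y(t)$ diverges.

*Part (2): the problem.* Let $N=4$, $n=2$, and $y=(u,w)$. Take $Y_1=Y_2=Y_3=[-1,1]^2$ and $Y_4=Y=\{0\}\times[-1,1]$, so that (4) holds with $R=\tau=1$. Let $\chi$ be smooth, supported in $[1/4,4]$, with $\chi(a)=a$ on $[1/2,3]$. Set $f_4=0$ and, using a common $A$,
$$f_i=\psi_{\Theta_i},\qquad\Theta_i(a,\phi)=\chi(a)\cos(\phi+2\pi i/3),\qquad i=1,2,3.$$
The cosines cancel, so $f=3(G(u)-u)$ is convex, where $G(u)=A\sum_j\ell_j^2\xi(u/h_j)$. Take
$$B=\frac18\begin{bmatrix}1&1&5&1\\5&1&1&1\\1&5&1&1\\1&1&1&5\end{bmatrix}.$$
Then $x_i(t)=1$ and $v_i(t+1)=\frac18\sum_ky_k(t)+\frac12y_{i^-}(t)$, where $(1^-,2^-,3^-,4^-)=(3,1,2,4)$.

Suppose that the agents have a common limit, necessarily of the form $(0,w_\infty)$. For large $t$ and $i\le3$,
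$$u_i(t+1)=\tfrac18\sum_{k\le3}u_k(t)+\tfrac12u_{i^-}(t)-\alpha(t)\partial_uf_i(y_i(t)).\tag{20}$$
The linear part has row sums $7/8$, while $\partial_uf_i(y_i(t))\to-1$ and $\alpha(t+1)/\alpha(t)\to1$. Hence $u_i(t)/\alpha(t)\to8$.

Now let $I_j=\{t:h_j\le8\alpha(t)\le2h_j\}$, so that $|I_j|\asymp h_j^{-1/\gamma}$. Consider only large $j$ with $(-1)^jw_\infty\ge0$. For $t\in I_j$ and $i\le3$, we have near $y_i(t)$
$$f_i(u,w)=-u+G(u)+j^{-2}u\cos\big((-1)^jw/\ell_j+2\pi i/3\big),\qquad G''=O(j^{-2}/h_j).$$

*The drift.* Put $\phi_i=(-1)^jw_i/\ell_j$, and let $\bar\phi$ be the mean of these four numbers. Averaging halves their spread. The gradient step adds $\alpha(u_i/h_j)\sin(\phi_i+2\pi i/3)=O(h_j)$ to $\phi_i$ for $i\le3$, and projection does not increase the spread. On the second half of $I_j$, it follows that
$$\phi_i-\bar\phi=O(h_j),\qquad\bar\phi(t+1)-\bar\phi(t)=O(h_j).$$

With $\zeta=\exp(2\pi\sqrt{-1}/3)$, define
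$$Z(t)=\frac{j^2}{\alpha(t)}\exp\big(\sqrt{-1}\,\bar\phi(t)\big)\sum_{i=1}^3u_i(t)\zeta^i.$$
Multiply (20) by $\zeta^i$ and sum over $i\le3$. Terms independent of $i$ cancel. For the remaining terms, use
$$\sum_i\zeta^i\cos(\bar\phi+2\pi i/3)=\tfrac32\exp(-\sqrt{-1}\,\bar\phi),\qquad\Big|\sum_iu_i\zeta^i\Big|^2=\tfrac12\sum_{i<k}(u_i-u_k)^2.$$
The second identity and the bound on $G''$ show that the terms $G'(u_i)$ contribute $O(j^{-2}|Z|)$. On the second half of $I_j$, we get
$$Z(t+1)=\tfrac\zeta2Z(t)-\tfrac32+o(1)\big(1+|Z(t)|\big).$$
Since $Z=O(j^2)$ on $I_j$, this contraction gives $Z=-3/(2-\zeta)+o(1)$ on the last quarter of $I_j$. There, $\operatorname{Im}Z=-3\sqrt3/14+o(1)$.

Because $(-1)^jw_\infty\ge0$, projection can only decrease $\phi_i$ for large $t$. On the last quarter of $I_j$, therefore,
$$\bar\phi(t+1)-\bar\phi(t)\le\frac{\alpha(t)^2}{4j^2h_j}\big(\operatorname{Im}Z(t)+O(j^2h_j)\big)\le-c\,j^{-2}h_j.$$
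The mean of the numbers $(-1)^jw_i$ thus falls by at least
$$c\,\ell_jj^{-2}h_j|I_j|\asymp j^{-3}h_j^{3/2-1/\gamma}.$$
For $\gamma<2/3$ this tends to infinity, which contradicts $|w_i|\le1$. ∎

For $1/2<\gamma<2/3$, the second example meets every hypothesis of Xu et al. (2023) except convexity of the individual $f_i$. Their square-summability condition therefore does not carry over to weakly convex local objectives, even when the sum is convex.

## 5 Conclusions

For weakly convex objectives with the KL property on the feasible set, projected push-sum converges to a single stationary point under nonincreasing, nonsummable steps satisfying (13). This holds for nonidentical compact convex sets without a constraint qualification, over uniformly strongly connected time-varying digraphs. Under a Hölder error bound of order $\tau$, the critical step-size exponent on this class is $(4-2\tau)/(4-\tau)$.

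On fixed digraphs, we have not decided the borderline case $\gamma=2/3$ for $\tau=1$, or the critical exponent for $\tau<1$. The objectives in Theorem 2 are not semialgebraic outside $Y$, so a smaller exponent may suffice when all the data are semialgebraic.
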